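# NEARLY OPTIMAL POLICIES FOR THE MANY-ARMED BANDIT WITH ONE GOOD ARM AND FINITELY MANY HYPOTHESES

Claude

*Autonomous unpublished manuscript*

A bandit obeys one of $M$ listed hypotheses, each of which names one good arm, and every trial on another arm costs 1. For arbitrary distributions, prior and finite horizon, we construct a policy whose Bayes loss is $O(\log^2 M)$ times the least possible. For finitely many outcomes it runs in time polynomial in the size of the model and the horizon. If the distribution of the good arm is known, the factor is $O(\log M)$. This order is best possible for polynomial-time policies, already with three distributions, unless NP = RP.

**1. Introduction.** There are $n$ experiments and $M\ge 2$ hypotheses. Under hypothesis $h$, experiment $i$ gives independent observations with law $P_{h,i}$, and one experiment $a(h)$ is good. We make $T$ trials, and each trial on an experiment which is not good costs 1. The costs are not observed. Let $K$ be the largest number of different laws $P_{h,a}$ among the hypotheses having the same good experiment $a$. We distinguish two models.

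Model (I): $K=1$. This holds, for instance, if the good experiment always has a given law $P$. The other laws are unrestricted.

Model (II): all the laws are unrestricted, so that $1\le K\le M$.

Suppose that in model (I) all the bad experiments have one common law. Then the myopic rule is optimal, by Feldman (1962) for $n=2$ and by Rodman (1978) for all $n$. Rodman also showed that a third distribution destroys this result. The failure can be arbitrarily bad. If two equally likely candidates are almost indistinguishable, and a third experiment is surely bad but reveals the hypothesis, the myopic rule loses about $T/2$ where a loss of 1 is possible. This leaves the question whether any computationally feasible rule is close to optimal in general.

We answer it for both models. We give a policy, polynomial-time in the sense of Section 2, whose Bayes loss is at most $C\log M\log(2K)$ times the optimum. The constant $C$ is absolute, and there is no additive term. No bound on likelihood ratios, separation of the laws or lower bound on the prior is assumed. Section 6 shows, under standard complexity assumptions, that the factor has the right order in model (I), and that no power of $\log M$ suffices if a hypothesis may have many good experiments. We do not know whether the factor $\log(2K)$ is needed in model (II).

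Earlier guarantees are of other kinds. Guha and Munagala (2014) obtained constant factors for this loss under certain independent priors. Chernoff (1959) and Graves and Lai (1997) allow dependence, but their optimality is asymptotic, with the model held fixed. Russo and Van Roy (2018) bound the Bayes regret without comparing it with the optimum for the given prior. Foster, Kakade, Qian and Rakhlin (2021) study minimax regret. For identification by noiseless tests the best factor is of order $\log M$ (Kosaraju, Przytycka and Borgstrom (1999); Chakaravarthy et al. (2011)). For noisy tests, the factor of Gan, Jia and Li (2021) depends on a separation parameter. To our knowledge, no polylogarithmic factor independent of the laws, the prior and the horizon was known for either model.

Several ideas are borrowed. Comparison with a reference environment, tempered likelihood weights and a matrix game at each trial are used by Foster et al. (2021). Lemma 2 is a variant of Hellinger subadditivity (Jayram (2009)). Prescribed vectors of risks were studied by Lattimore (2015). The median in Section 3 is that of Nemirovski and Yudin (1983). Section 5 follows the method of Carr et al. (2000), in which a failed construction supplies a violated inequality.

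**2. Preliminary lemmas and results.** Policies may be randomized. The *risk* $r_h(\sigma)$ is the expected loss of the policy $\sigma$ under $h$. The letter $C$ denotes absolute constants, which we do not try to optimize.

For laws $F,F'$ with densities $f,f'$, and for real $\ell\ge2$, put
$$\delta_\ell(F,F')=1-\int f^{1-1/\ell}f'^{\,1/\ell},\qquad d=\delta_2 .$$
Thus $(f'/f)^{1/\ell}$ has mean $1-\delta_\ell(F,F')$ under $F$. The function $d$ is convex in each argument, and $\sqrt d$ is a metric.

LEMMA 1. $\delta_\ell(F,F'')\le 2\delta_\ell(F',F'')+4d(F,F')$. *In particular,* $\delta_\ell\le4d$.

PROOF. Let $\alpha=1/\ell$. At a fixed sample point put $\phi(y)=(1-\alpha)y^2+\alpha f''-|y|^{2-2\alpha}f''^{\,\alpha}$. Then $\phi\ge0$, and $\phi(y)-y^2$ is concave on the line. Hence
$$\phi(y+e)\le\phi(y+e)+\phi(y-e)\le2\phi(y)+2e^2 .$$
Take $y=\sqrt{f'}$ and $y+e=\sqrt f$, and integrate.

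An *environment* is any list of laws $\mathbf F=(F_1,\dots,F_n)$ for the experiments. It need not be one of the hypotheses.

LEMMA 2. *Run a policy up to a bounded stopping time. Let $x_i$ be the expected number of observations from experiment $i$ under $\mathbf F$. For every environment $\mathbf F'$ and every event $E$ determined by the run,*
$$\Pr\nolimits_{\mathbf F'}(E)\ge2^{-\ell}\Big[\Pr\nolimits_{\mathbf F}(E)-12\sum_i x_i\delta_\ell(F_i,F_i')\Big].$$

PROOF. Work under $\mathbf F$. Let $Z$ be the likelihood ratio of $\mathbf F'$ to $\mathbf F$, raised to the power $1/\ell$. An observation from $i$ multiplies $Z$ by a variable with mean $1-\delta_\ell(F_i,F'_i)$ and second moment at most 1. So the conditional mean increase of $(Z-1)^2$ is at most $2Z\delta_\ell(F_i,F_i')$. Stop when $|Z-1|\ge\frac12$. By Chebyshev's inequality this happens with probability at most $12\sum x_i\delta_\ell(F_i,F_i')$. If it does not happen, the likelihood ratio is at least $2^{-\ell}$.

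LEMMA 3. *Let $a=a(h)\ne a(g)$, and let $b,m$ be positive integers with $2(b-1)\le m\le T$. Run $\sigma$ under $\mathbf F$. Stop it at its $m$th selection or its $b$th selection different from $a$, whichever comes first, without making that last observation. Let $x_i$ be the expected numbers of observations, so that $x_a\le m-1$ and $\sum_{i\ne a}x_i\le b-1$. If $k,\ell\ge 2$ and*
$$\sum_i x_i\delta_k(F_i,P_{h,i})\le\tfrac1{48},\qquad \sum_i x_i\delta_\ell(F_i,P_{g,i})\le\tfrac1{48},$$
*then $r_h(\sigma)\ge2^{-k}b/4$ or $r_g(\sigma)\ge2^{-\ell}m/8$.*

PROOF. Let $E$ be the event that $b$ selections differ from $a$. On $E$ the loss under $h$ is at least $b$. Off $E$ the loss under $g$ is at least $m/2$. One of these two events has probability at least $\frac12$ under $\mathbf F$. Apply Lemma 2 to it.

The risk bounds below hold for arbitrary laws. In statements about running time, the set of outcomes is finite and the laws are given by tables. We count arithmetic operations, comparisons, exponentials, logarithms and random draws. "Polynomial" always includes polynomial dependence on $M$, $n$ and the number of outcomes. Put
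$$A=\log M\,\log(2K).$$

THEOREM 1. *Let $T<\infty$, let $(s_h)$ be any prior, and let $V=\min_\sigma\sum s_hr_h(\sigma)$. The policy of Section 5 has Bayes loss at most $CAV$. Its running time is polynomial in $T$.*

THEOREM 2. *Let positive numbers $R_h$ be given, and suppose that some policy has $r_h\le R_h$ for all $h$. Then the policy $\Pi(256R)$ of Section 3 has $r_h\le CAR_h$ for all $h$. Its first $t$ trials take time polynomial in $t$. Here $T=\infty$ is allowed, provided that $P_{g,a(h)}\ne P_{h,a(h)}$ whenever $a(g)\neq a(h)$.*

**3. A policy for prescribed risks.** Fix any positive vector $R$, attainable or not. A *witness* is a probability vector $p$ on the hypotheses such that
$$\sum_h p_h\,r_h(\sigma)/R_h\ge\tfrac1{128}\quad\text{for every policy }\sigma. \tag{1}$$
We construct a procedure $\Pi(R)$ which may *halt* prematurely, but only after finding a witness. Section 4 bounds its loss up to the end of play or the halt.

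Put
$$\gamma=\tfrac1{2000},\qquad\Lambda=30\log M,\qquad W=400\Lambda/\gamma,\qquad J=2\lfloor\log_2K\rfloor+2,$$
and note that $W\le e^\Lambda$. Let
$$\tau(F,F')=\min\{T,\lceil\gamma/d(F,F')\rceil\},\qquad \ell_g(m)=2+\log_2(m/R_g)\quad(m\ge R_g),$$
with $1/0=\infty$. A *pair* is an ordered pair $(h,g)$ with $a(h)\ne a(g)$. For each pair, writing $a=a(h)$, define
$$T_{hg}=\tau(P_{h,a},P_{g,a}),\qquad S=\max(R_g,T_{hg}),\qquad D=\max_i\delta_{\ell_g(S)}(P_{h,i},P_{g,i}),$$
$$\kappa=\min(S,1/D),\qquad k=2+\log_2^+\big(\kappa/(100R_h)\big).$$
We omit the subscripts $hg$ on $S,D,\kappa,k$. All these numbers are finite, and $\kappa\ge1$.

The procedure first checks two conditions for every pair, and halts if either fails:
$$(\lceil R_h\rceil-1)D>\tfrac1{100}\quad\text{if }\ T_{hg}>R_g\ \text{ and }\ T_{hg}\ge2(\lceil R_h\rceil-1); \tag{2}$$
$$S\,\delta_k(P_{g,a},P_{h,a})\ge\gamma\quad\text{if }\ WS\le T. \tag{3}$$

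LEMMA 4. *If (2) fails for a pair, or if (2) holds and (3) fails for it, then the uniform distribution on $\{h,g\}$ is a witness.*

PROOF. Suppose (2) fails. Use Lemma 3 in the environment of $h$, with $b=\lceil R_h\rceil$, $m=T_{hg}=S$, and exponents $2$ and $\ell_g(S)$. The first sum is zero and the second is at most $4\gamma+\frac1{100}$. Hence $r_h\ge R_h/16$ or $r_g\ge R_g/32$.

Suppose (2) holds and (3) fails. Since $T_{hg}\le S<T$, we have $S\,d(P_{g,a},P_{h,a})\ge\gamma$. Therefore $k>2$, that is, $\kappa>100R_h$. If $T_{hg}>R_g$, then (2) would give $1/D<100R_h$ or $S<2R_h$, which is impossible. So $S=R_g$ and $D=\max_id(P_{h,i},P_{g,i})$.

Now use Lemma 3 in the environment of $g$, with $b=\lceil\kappa/400\rceil$, $m=\lceil S\rceil$, and exponents $k$ and $2$. The first sum is at most $\gamma+4(b-1)D\le\gamma+\frac1{100}$, and the second is zero. As $2^{-k}=25R_h/\kappa$, we obtain $r_h\ge R_h/64$ or $r_g\ge R_g/32$. Both cases give (1).

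*The course of play.* Play consists of *blocks* of lengths $t=1,2,4,\dots$, each spent on a single experiment, with *searches* between them. We write $L_h$ for the likelihood of $h$ on the sample under discussion.

A search may declare that $h$ *defeats* $g$ with parameters $(m,\lambda)$, where $m\ge R_g$ and $\lambda\ge\Lambda$. Such declarations are permanent. A pair is *settled* if $T_{hg}\le R_g$, or if $h$ has defeated $g$ with $m\ge S$.

The hypothesis $h$ is *cleared* for the block of length $t$ if every pair $(h,g)$ satisfies at least one of the following.

(a) $t<WR_g$.

(b) $h$ has defeated $g$ with parameters satisfying $me^\lambda\ge t$.

(c) The pair is settled, $t\ge WS$, the preceding block was spent on $a(h)$, and its $t/2$ observations satisfy
$$L_h>e^{-\mu k}L_g,\qquad\text{where }\mu=\gamma t/(4S). \tag{4}$$

Before each block, perform searches for as long as no hypothesis is cleared. Then spend the block on $a(h)$, where $h$ is a cleared hypothesis with least $R_h$.

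Each search has a *size* $N$ and uses between $N$ and $2N$ trials. Counting from the start of play, the first $J$ searches have size 1, the next $J$ have size 2, the next $J$ have size 4, and so on. For the analysis we let the procedure run until it halts or calls for $t>T$ or $N>T$. Unless it halts it then makes at least $T$ trials, and the first $T$ are the actual play.

*Medians.* For each experiment $a$ we keep a list, initially the set of laws $\{P_{h,a}:a(h)=a\}$. After each observation made on $a$ in a block, compute the likelihoods of these laws on all such observations so far. A law is permanently removed if its likelihood is at most $e^{-\Lambda}$ times that of another law in the initial set.

The *radius* of a listed law is the least $\sqrt d$-radius of a closed ball around it which contains more than half of the list. Let $Q_a$ be a listed law of least radius. If the list is empty, take $Q_a=P_{1,a}$. Two majority balls intersect, so $\sqrt{d(F,Q_a)}$ is at most twice the radius of any listed $F$. Hence
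$$d(F,F')\ge\tfrac14d(F,Q_a)\quad\text{for at least half of the listed laws }F'. \tag{5}$$

*First part of a search of size $N$.* This part takes $N$ trials. Let
$$B=\{h:W\lceil R_h\rceil\le N\},\qquad b=\max_{h\in B}\lceil R_h\rceil,\qquad\lambda=\gamma N/(400b)\ge\Lambda .$$
If $B$ is empty the trials are arbitrary. For a pair with $h\in B$ put
$$m_{hg}=\max\big\{2b,\ \min\big(T_{hg},\ \tau(P_{h,a(h)},Q_{a(h)})\big)\big\}.$$
Call $g$ a *rival* of $h$ if $R_g\le m_{hg}$, and then put $\ell_{hg}=\ell_g(m_{hg})$. Using only the observations of this part, let
$$\Phi_h=\sum_{g\text{ rival of }h}(L_g/L_h)^{1/\ell_{hg}} .$$
As soon as $\Phi_h\le e^{-\lambda}$, declare that $h$ defeats each rival $g$ with parameters $(m_{hg},\lambda)$. Call $h\in B$ *open* if $L_h>0$ and this has not yet happened. When no hypothesis is open, the remaining trials are arbitrary.

Otherwise let $w_g$, $g\in B$, be probabilities proportional to $\sqrt{L_g}$, and let $q_{hg}=(L_g/L_h)^{1/\ell_{hg}}/\Phi_h$. For open $h$ put
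$$G(i,h)=\sum_{g\in B}w_g\,d(P_{h,i},P_{g,i})+\sum_{g\text{ rival of }h}q_{hg}\,\delta_{\ell_{hg}}(P_{h,i},P_{g,i}).$$
The entries of this matrix game lie in $[0,2]$. Multiplicative weights (Freund and Schapire (1999)) solve it with duality gap at most $\gamma/(2b)$, in time polynomial in $b$. This gives a distribution $y$ on the experiments, or a distribution $\nu$ on the open hypotheses, such that respectively
$$\min_h\sum_iy_iG(i,h)\ge\frac{\gamma}{2b}\qquad\text{or}\qquad\max_i\sum_h\nu_hG(i,h)\le\frac\gamma b. \tag{6}$$
In the first case draw the next experiment from $y$. In the second case halt.

*Second part.* For each pair make $N'=\lfloor N/M^2\rfloor$ new trials on an experiment attaining $D$. Put $\lambda'=N'D/2$. If $\lambda'\ge\Lambda$ and these observations satisfy $L_g\le e^{-\lambda'\ell_g(S)}L_h$, declare that $h$ defeats $g$ with parameters $(S,\lambda')$.

This completes the definition of $\Pi(R)$.

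LEMMA 5. *Suppose a search halts. Give the pair $(h,g)$ probability $\nu_hq_{hg}$. The average of the two marginals of this distribution is a witness.*

PROOF. Fix $\sigma$, and put $F_i=\sum_{g\in B}w_gP_{g,i}$. Note that $2b\le T$. Under $\mathbf F$, let $x^0_i$ be the expected number of selections of $i$ among the first $2b$. At most one experiment has probability greater than $\frac12$ of receiving more than $b$ of these selections. Call it $a^*$, choosing $a^*$ arbitrarily if there is none.

Let $\mathbf F'$ be $\mathbf F$ with $F_{a^*}$ replaced by $Q_{a^*}$. Under $\mathbf F'$, let $x_i^1$ be the expected number of selections of $i$ among the first $b-1$ selections different from $a^*$. Then $\sum_i(x^0_i+x_i^1)\le3b$, and these vectors do not depend on $(h,g)$. By (6) and the convexity of $d$, the quantity
$$e(h,g)=\sum_i(x^0_i+x^1_i)\big[d(F_i,P_{h,i})+\delta_{\ell_{hg}}(P_{h,i},P_{g,i})\big]$$
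has mean at most $3\gamma$. So $e(h,g)\le6\gamma$ with probability at least $\frac12$. It suffices to show that every such pair satisfies
$$r_h(\sigma)\ge R_h/16\quad\text{or}\quad r_g(\sigma)\ge R_g/32. \tag{7}$$
By Lemma 1, such a pair has $\sum_i(x_i^0+x_i^1)\delta_{\ell_{hg}}(F_i,P_{g,i})\le24\gamma$. There are three cases.

If $a(h)\ne a^*$, then with $\mathbf F$-probability at least $\frac12$, at least $b$ of the first $2b$ selections differ from $a(h)$. Lemma 2 gives $r_h\ge b/16$.

If $m_{hg}=2b$, apply Lemma 3 under $\mathbf F$, with $m=2b$ and exponents $2$ and $\ell_{hg}$. Its vector $x$ is at most $x^0$, and (7) follows.

Finally let $a(h)=a^*$ and $m=m_{hg}>2b$. Apply Lemma 3 under $\mathbf F'$ with the same exponents. Here $x_i\le x_i^1$ for $i\ne a^*$. By the definition of $m_{hg}$,
$$(m-1)\,d(Q_{a^*},P_{h,a^*})\le\gamma,\qquad(m-1)\,d(P_{h,a^*},P_{g,a^*})\le\gamma .$$
By Lemma 1, experiment $a^*$ contributes at most $\gamma$ to the first sum and $12\gamma$ to the second. Both sums are thus at most $36\gamma<\frac1{48}$, and (7) follows again.

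**4. The loss of the policy.** Let $\theta$ be the true hypothesis. We prove that for every positive vector $R$,
$$\mathbb E_\theta[\text{loss of }\Pi(R)\text{ until it ends or halts}]\le CAR_\theta. \tag{8}$$
In (4) we have $\mu\ge100\Lambda$, and $\mu$ doubles with $t$. So for each pair, summing over block lengths,
$$\sum_{t\ge WS}(t/S)e^{-\mu}\le CM^{-30}. \tag{9}$$
Call a block *wrong* if it is not spent on $a(\theta)$.

LEMMA 6. *The expected total length of the wrong blocks is at most $C\Lambda R_\theta$.*

PROOF. A wrong block requires (a), (b) or (c) for some pair $(h,\theta)$. The blocks allowed by (a) have total length at most $2WR_\theta$.

Fix $h$. The parameters of a possible defeat are fixed before its sample is taken. By the maximal inequality for the nonnegative supermartingale $L_h/L_\theta$, the conditional probability that $h$ defeats $\theta$ in a given part of a search is at most
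$$e^{-\lambda\ell_\theta(m)}\le e^{-2\lambda}R_\theta/m. \tag{10}$$
Through (b), such a defeat allows blocks of total length at most $2me^\lambda$. Its expected contribution is therefore at most $2R_\theta e^{-\lambda}$.

The number $b$ takes at most $M$ values, and for fixed $b$ the number $\lambda$ doubles with $N$. The number $\lambda'$ at least doubles with $N$. Hence, over both parts of all searches,
$$\sum e^{-\lambda}\le2J(M+1)e^{-\Lambda}\le1/M. \tag{11}$$
Summing over $h$, we see that (b) contributes at most $2R_\theta$.

For (c), condition (3) shows that $(L_h/L_\theta)^{1/k}$ has mean at most $e^{-2\mu}$ on the preceding block. So (4) holds with conditional probability at most $e^{-\mu}$. Either $S=R_\theta$, or settlement requires a defeat with $m\ge S$. That defeat and the test (4) use separate samples. Condition on whichever sample is taken first, and use (10) and (11). In both cases (c) holds at $t$ with probability at most $2e^{-\mu}R_\theta/S$. By (9), its total contribution is at most $CR_\theta$.

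A search with $\theta\in B$ is *successful* if $\theta$ defeats all its rivals in the first part, and defeats in the second part every $g$ for which $\lambda'\ge\Lambda$.

LEMMA 7. *Given the past, a search with $\theta\in B$ is completed without success with probability at most $\frac1{25}$.*

PROOF. During the first part consider
$$\Psi=\log\sum_{g\in B}\sqrt{L_g/L_\theta}+\log(1+e^\lambda\Phi_\theta).$$
It is nonnegative, and initially at most $2\log M+\lambda\le2\lambda$. While $\theta$ is open we have $e^\lambda\Phi_\theta>1$. Jensen's inequality then shows that a trial on $i$ lowers $\Psi$ by at least $G(i,\theta)/2$ in conditional mean. By (6), each trial lowers it by at least $\gamma/(4b)$ in conditional mean.

The expected number of trials made while $\theta$ is open is therefore at most $8b\lambda/\gamma=N/50$. So $\theta$ remains open through all $N$ trials with probability at most $\frac1{50}$.

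In the second part, $(L_g/L_\theta)^{1/\ell_g(S)}$ has mean at most $e^{-2\lambda'}$. Each required defeat thus fails with probability at most $e^{-\Lambda}$, and $Me^{-\Lambda}\le\frac1{50}$.

Next we collect the accidents which can force further searches.

An *alarm* at $(g,t)$ occurs if $WS\le t\le T$, the block of length $t/2$ is spent on $a(\theta)$, and (4) fails for the pair $(\theta,g)$. By Markov's inequality its probability is at most
$$e^{-\mu k}\le100e^{-2\mu}R_\theta/\kappa. \tag{12}$$

Write $P^*=P_{\theta,a(\theta)}$. The list of $a(\theta)$ is *faulty* if $P^*$ is ever removed, or if some other law $F$ is still listed after $\lceil50\Lambda/d(P^*,F)\rceil$ block observations on $a(\theta)$. The first event has probability at most $Ke^{-\Lambda}$, by the maximal inequality. For each $F$ the second has probability at most $e^{\Lambda/2-50\Lambda}$, by Markov's inequality for the square root of the likelihood ratio.

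Define
$$Y=4(\text{total length of wrong blocks})+\sum_{\text{alarms }(g,t)}4M^2\kappa t/S+400M^2\Lambda R_\theta\,1_{\{\text{faulty}\}} .$$
Lemma 6, (9) and (12) give
$$\mathbb E_\theta Y\le C\Lambda R_\theta. \tag{13}$$

LEMMA 8. *If $N\ge\max(Y,W\lceil R_\theta\rceil)$, then at most $\lfloor\log_2K\rfloor$ successful searches of size $N$ are followed by another search.*

PROOF. Take a successful search of size $N$; the symbols $B,b,\lambda,\lambda',m_{\theta g},Q_a$ will refer to it. Suppose the next search is begun because no hypothesis is cleared for the block of length $t$. Then some pair $(\theta,g)$ satisfies none of (a), (b), (c). In particular $t\ge WR_g$.

First we show that $N<2t$. Otherwise $W\lceil R_g\rceil\le\max(W,2t)\le N$, so $g\in B$ and $g$ was a rival of $\theta$. Since $m_{\theta g}e^\lambda\ge be^\lambda\ge bW\lambda/\Lambda=N$, condition (b) would hold.

It follows that $t>1$ and $Y<2t$. So the block of length $t/2$ was not wrong.

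Suppose the pair is settled. Then $t\ge WS$, because (a) and (b) fail and $W\le e^\Lambda$. Since (c) fails, there was an alarm at $(g,t)$. Hence $4M^2\kappa t/S\le N<2t$, which forces $\kappa=1/D$. Consequently $\lambda'\ge t/S\ge\Lambda$. So $\theta$ defeated $g$ in the second part, with $Se^{\lambda'}\ge t$. This contradicts the failure of (b).

Thus the pair is not settled. Then $S=T_{\theta g}>R_g$, and the success of the search implies $m_{\theta g}<T_{\theta g}$. With $H=\tau(P^*,Q_{a(\theta)})$, we get
$$2b<T_{\theta g},\qquad H\le m_{\theta g}<T_{\theta g}.$$
By (2), $D>1/(100R_\theta)$. If the list were faulty, then $N\ge4M^2\Lambda/D$ and $\lambda'\ge\Lambda$, so the second part would have settled the pair. Hence the list is not faulty.

If $g$ was a rival, then $t>m_{\theta g}e^\lambda\ge WH$. If it was not, then $t\ge WR_g>WH$. Also $H<T$, so $H\,d(P^*,Q_{a(\theta)})\ge\gamma$. By (5), at least half of the laws $F$ listed at the successful search satisfy
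$$(t/2)\,d(P^*,F)\ge W\gamma/8=50\Lambda .$$
All of them have been removed by the end of the block of length $t/2$.

The list has therefore shrunk by at least half between the two searches. It starts with at most $K$ laws and always contains $P^*$. This proves the lemma.

PROOF OF (8) AND OF THEOREM 2. Let $z(N)$ be the probability that a search of size $N$ is begun. Let $N_0$ be the least power of 2 which is at least $W\lceil R_\theta\rceil$, and let $N\ge N_0$. If $Y\le N$ and a search of size $2N$ is begun, Lemma 8 shows that more than half of the $J$ searches of size $N$ were completed without success. By Lemma 7 and Markov's inequality,
$$z(2N)\le\tfrac2{25}z(N)+\Pr(Y>N).$$
Multiply by $2N$, sum over a finite range of powers of 2, and let the range increase. Including the sizes below $N_0$, we obtain
$$\sum_NNz(N)\le C\big(N_0z(1)+\mathbb E_\theta Y\big). \tag{14}$$

If $R_\theta\ge1$, then $N_0\le C\Lambda R_\theta$. If $R_\theta<1$, then (2) forces $R_g\ge T_{\theta g}\ge1$ for every pair $(\theta,g)$. All these pairs are then settled from the start, with $S=R_g>R_\theta$. Until the first alarm, $\theta$ is cleared for every block and the rule of least $R_h$ selects $a(\theta)$. So a search requires an alarm, and (9) and (12) give $z(1)\le CR_\theta$.

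In both cases $N_0z(1)\le C\Lambda R_\theta$. By (13) and (14), the expected number of trials in searches is at most $2J\sum Nz(N)\le CJ\Lambda R_\theta$. With Lemma 6 this proves (8).

Under the assumption of Theorem 2, no witness exists for the vector $256R$. By Lemmas 4 and 5, $\Pi(256R)$ never halts, and (8) bounds its risks. A search of size $N$ begins only after at least $N-1$ trials, which gives the stated running time.

**5. The Bayes problem.** It remains to find suitable numbers $R_h$. We do this by simulation, before any real trial is made.

We may assume that all $s_h>0$. Let $v_0$ be the least Bayes loss in one trial. Then $v_0\le V\le Tv_0$, and we may assume $v_0>0$.

Start with $v=v_0$ and $u=(1,\dots,1)$. The current *candidate* is
$$R_h=\frac{v\,u_h}{s_h\sum_gu_g}.$$
Test the $i$th candidate by simulating $\Pi(R)$ independently $M^2i^2$ times under each hypothesis. Accept it if no run halts. Otherwise take a witness $p$ from a halted run, and replace $u$ by $u+p$. After $M^2$ rejections with the same $v$, double $v$ and reset $u$. The index $i$ is never reset.

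LEMMA 9. *A candidate is accepted with $v\le1024V$.*

PROOF. It suffices to show that fewer than $M^2$ rejections can occur with a value $v\ge512V$. Let $\sigma^*$ be optimal and put $c_h=s_hr_h(\sigma^*)/V$, so that $\sum c_h=1$. After $j$ rejections we have $\sum u_h=M+j$. By (1), the next witness satisfies
$$\sum_hc_hp_h/u_h\ge4/(M+j).$$
Since $p_h/u_h\le1$, the update raises $\sum c_h\log u_h$ by at least $2/(M+j)$. Thus after $j$ rejections
$$\log(M+j)\ge\sum_hc_h\log u_h\ge2\log\frac{M+j}M,$$
which gives $M+j\le M^2$.

PROOF OF THEOREM 1. Let $R$ be the accepted candidate. Play $\Pi(R)$. If it halts, start $\Pi(2R)$ afresh, then $\Pi(4R)$, and so on, until $T$ trials have been made in all.

We have $\sum s_hR_h=v$ and $r_h(\sigma^*)/R_h\le2M^2V/v$. By (1), $\Pi(2^jR)$ cannot halt once $2^j>256M^2V/v$. So the multipliers $2^j$, $j\ge1$, which can be used have sum at most $1024M^2V/v$.

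Let $\eta$ be the largest, over the hypotheses, of the probabilities that $\Pi(R)$ halts. By (8), the Bayes loss given $R$ is at most
$$CA\,(v+1024\,\eta M^2V).$$
If the $i$th candidate has halting probability $\eta$, it is accepted with probability at most $(1-\eta)^{M^2i^2}$. Since $\eta(1-\eta)^m\le1/m$, the accepted candidate has $\mathbb E\eta\le\sum_i(M^2i^2)^{-1}\le2/M^2$. By Lemma 9, the Bayes loss is at most $CAV$.

There are $O(M^2\log 2T)$ candidates and $O(\log MT)$ restarts, and each run has $O(JT)$ trials. This gives the running time.

REMARK 1. Theorem 1 also holds with a discount factor $\beta<1$, in time polynomial in $1/(1-\beta)$. Take $T=\lfloor1/(1-\beta)\rfloor$ and repeat the policy every $T$ trials. Since $\beta^{T-1}\ge1/e$ and $\beta^T\le\frac12$, the factor grows by at most $2e$.

REMARK 2. Consider sequential design with $M$ hypotheses, each having one correct decision. Let an observation cost 1 and a wrong decision cost an integer $T$. Add an uninformative experiment for each decision, good exactly when that decision is correct. This is a bandit with $K=1$, whose optimal loss is at most the optimal Bayes risk of the design problem.

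Conversely, stop a bandit policy at a uniformly random trial. Announce the decision selected there, or any decision if none is selected. The resulting risk is at most twice the bandit loss. So Theorem 1 solves the design problem within a factor $C\log M$, whatever the noise.

**6. Examples.** The following examples show the limits of Theorem 1. In both, the outcomes are 0 and 1, and an experiment is good exactly when it has the law $P$ which gives 1 with probability $1/(2T^2)$. Any experiment not otherwise described gives 0 surely.

By the *zero run* of a policy we mean its random sequence of $T$ selections when every outcome supplied to it is 0. We write $L$ for its Bayes loss.

EXAMPLE 1. *There is $c>0$ such that, unless NP = RP, no randomized polynomial-time policy guarantees $L\le cV\log M$ in model (I), even with three distributions.*

Take a set cover problem with $m$ elements and optimum $k^*$. We may assume that all singletons are among the sets. There is a hypothesis $j$ of prior probability $1/(2m^2)$ for each element, and a hypothesis 0 carrying the remaining probability. Each hypothesis $h$ has its own good experiment $a_h$. Each set is also an experiment, and gives 1 surely under its elements. Let $T=2m^2$.

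Try the sets of an optimal cover. If a 1 appears, identify the hypothesis by the singletons; otherwise use $a_0$. This shows that $V\le k^*+\frac12$.

In the zero run of any policy, let $X$ count the selections other than $a_0$, and let $U$ count the elements in no selected set. Under hypothesis 0, or under any of these $U$ elements, that sequence of experiments gives only zeros with probability at least $\frac12$. Hence
$$L\ge\mathbb E\Big[\frac X4+\frac{(T-X)U}{4m^2}\Big]\ge\frac{\mathbb E(X+U)}8 .$$
So the zero run yields a cover of expected size at most $8L$. It is NP-hard to approximate set cover within $(1-\varepsilon)\log m$, for any $\varepsilon>0$ (Dinur and Steurer (2014)). The assertion follows.

EXAMPLE 2. *Suppose a hypothesis may have many good experiments. Then, even with four distributions, no randomized polynomial-time policy guarantees a factor bounded by a power of $\log M$, unless NP has randomized quasi-polynomial-time algorithms.*

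We are given a graph, each of whose edges is assigned to one element of a finite set. We seek the fewest vertices, $k^*$, such that every element has an edge with both ends chosen. Let $m\ge2$ be the largest of the numbers of vertices, edges and elements. This problem contains Min-Rep. So for any fixed $\varepsilon>0$, approximating it within $2^{\log^{1-\varepsilon}m}$ is NP-hard under quasi-polynomial reductions (Kortsarz (2001)).

The experiments are the vertices, the edges, $a_0$, and one $a_j$ for each element $j$. Let $T=2m^5$. The hypotheses are as follows.

- Each vertex $v$ has prior probability $1/(4m)$. Under it, $a_0$ and the edges not containing $v$ are good, and experiment $v$ gives 1 surely.
- Each element $j$ has prior probability $1/(4m^5)$. Under it, $a_j$ is good, and each edge assigned to $j$ gives 1 with probability $1/(2m^2)$.
- Hypothesis 0 has the remaining probability. Under it, $a_0$ and all the edges are good.

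Try the vertices of an optimal solution, and use $a_0$ if a 1 appears. Otherwise try one edge of that solution $m^3$ times for each element $j$. Use $a_j$ if its edge gives a 1, and $a_0$ if no edge does. This gives
$$V\le k^*+\tfrac12+\frac{m^4+Te^{-m/2}}{4m^4}\le k^*+2 .$$

In the zero run of any policy, let $X$ count the selections which are bad under hypothesis 0. Call an edge *heavy* if it is selected at least $m$ times. Let $U$ count the unselected vertices on heavy edges, and let $U'$ count the elements with no heavy edge. The run yields a solution of size at most $\min(m,X+U+2U')$.

Counting only the histories which consist of zeros, as in Example 1, we find
$$L\ge\mathbb E\Big[\frac X4+\frac U8+\frac{U'}{16}\,1_{\{X\le T/2\}}\Big].$$
The expected size of the solution is therefore at most $32L$, and the assertion follows.
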